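\documentclass{amsart}
\usepackage{amssymb,amsmath,algorithm,algpseudocode,hyperref}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\F{\mathcal F}\def\G{\mathcal G}\def\D{\mathcal D}
\def\eps{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Estimating a neuronal interaction graph from spike trains in optimal recording time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When many neurons are recorded at once, the duration of the recording limits what can be learned about their synapses. For the Galves--L\"ocherbach model, the procedure studied by Duarte et al.\ and Brochini et al.\ consistently finds the neurons presynaptic to a given one, provided they are recorded. Its error bounds, however, are subexponential in the duration $n$, and it needs a duration exponential in the number $N$ of recorded neurons. We introduce an estimator based on sequential forecasts. Under the same hypotheses, and with unknown rate and leakage functions, its error probabilities are exponentially small in $n$. If the spiking probabilities lie in $[p,1-p]$ and each synapse has an effect of at least $m$, the exponents are optimal as $p,m\to0$, including their constant. A duration of order $\log N/(p^2m^2)$ is enough at any in-degree, as long as the slopes of the rate function differ by a factor polynomial in $N$. Under further growth conditions, exact recovery has a sharp threshold at $n=\frac{4}{3\sqrt3}\log N/(p^2m^2)$. For smooth rate functions the optimal order is reached in polynomial time.
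\end{abstract}
\maketitle

\noindent\textbf{keywords:} {\small interaction graph, spike trains, chains with memory of variable length, minimax model selection, defensive forecasting}

\section{Introduction}

How long must a population of neurons be recorded before its synaptic connections can be read from the spike trains? The number of neurons that can be followed simultaneously grows quickly \cite{SK}, so a useful answer has to say how the duration depends on the size of the population.

The use of conditional intensity models to infer connections goes back to Brillinger \cite{Bri}. We work with the discrete time model of Galves and L\"ocherbach \cite{GL}. A neuron integrates its inputs, fires with a probability that increases with the result, and starts afresh after each spike. Duarte et al.\ \cite{DGLO} estimate the set $V_i$ of neurons presynaptic to $i$ by comparing the empirical spiking probabilities of $i$ after histories that differ in one candidate neuron. Brochini et al.\ \cite{BGHOP} add a pruning step and apply the method to recordings from the locust.

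Theorem 1 of \cite{BGHOP}, taken from \cite{DGLO}, assumes that $V_i$ is recorded and that all spiking probabilities lie in $[p,1-p]$. For a sample of length $n$, a threshold $\eps$ and a parameter $\xi<1/2$, it bounds the probabilities of a false connection and of a missed connection by
\begin{equation}\label{eq:old}
4n^{3/2-\xi}e^{-\eps^2n^{2\xi}/2}
\qquad\text{and}\qquad
4e^{-(m-\eps)^2n^{2\xi}/2}+e^{-O(n^{1/2+\xi})}.
\end{equation}
Here $m$ is a lower bound on the effect of a synapse. The last term hides an exponential dependence on the number $N$ of recorded neurons.

Several advances have been made since. Ost and Reynaud-Bouret \cite{ORB} study the Lasso for sparse space-time models. Ferreira et al.\ \cite{FPSP} prove the consistency of a likelihood method for logistic rates and bounded memory. In continuous time, De Santis et al.\ \cite{DGNP,DGNPP} obtain exponential error bounds from pairs of spike trains, so that hidden neurons are allowed. The exponent in \cite{DGNP} is proportional to the fourth power of the synaptic effect and the ninth power of the minimal rate, divided by the squared in-degree. For Hawkes processes with fixed in-degree and weak coupling, Linkerh\"agner et al.\ \cite{LBBHD} show that a time of order $\log N$ is necessary and sufficient; see also \cite{MS}, and \cite{BGS} for the Glauber dynamics. None of these works determines the optimal error exponents or the optimal recording time in the setting of \eqref{eq:old}.

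This is the question addressed here. Under the hypotheses of \eqref{eq:old}, we construct an estimator whose error bounds have leading terms
\begin{equation}\label{eq:new}
8e^{-c\,np^2\eps^2}\qquad\text{and}\qquad 8e^{-c\,np^2(m-\eps)^2}
\end{equation}
(Theorem \ref{th:main}). The constant $c$ is absolute. For small $p$, $\eps$ and $m$ it can be any number below
\[
c_*=3\sqrt3/4,
\]
and no estimator achieves a larger one (Theorem \ref{th:lower}). The optimal recording time follows (Corollary \ref{cor:time}).

The difficulty is that a candidate neuron $j$ is correlated with the other inputs of $i$ through their common past. We therefore regress the forecast errors for $i$ on the forecast errors for $j$, as in Robinson's method \cite{Rob}. The usual analysis of such statistics requires good estimates of both conditional probabilities; see \cite{KYM} for adaptively collected data. These are not available here, because $j$ may be driven by unrecorded neurons. In the spirit of residual balancing \cite{AIW}, we only ask the forecasts for $j$ to cancel the bias. They are produced by defensive forecasting, a method due to Levin \cite{Lev} and to Vovk, Takemura and Shafer \cite{VTS,Vov}. The remaining bias is of the order of the description length of the response of $i$, essentially $|V_i|\log N$, while the signal is of order $np^2m$. Since $|V_i|\,m\le1$, the in-degree drops out of the comparison.

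Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:results} explains the results for large networks, and Section \ref{sec:disc} discusses their limits. The formal statements and their proofs are in Appendix \ref{app}.

\section{Statistical model selection}\label{sec:model}

\subsection{A stochastic model for a network of spiking neurons}

We use the model of \cite{BGHOP}. Let $I$ be a finite set of neurons, with synaptic weights $W_{j\to i}\in\R$, $W_{i\to i}=0$, rate functions $\varphi_i:\R\to[0,1]$ and positive leakage functions $(g_j(t))_{t\ge0}$. The variable $X_t(i)\in\{0,1\}$ indicates a spike of $i$ at time $t$, and $L^i_t=\sup\{s\le t:X_s(i)=1\}$. The configuration up to time $0$ is fixed and \emph{admissible}, meaning that every neuron has spiked at least once. Given the history $\F_t$ up to time $t$, the variables $X_{t+1}(i)$, $i\in I$, are independent, and
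\begin{equation}\label{eq:model}
\P(X_{t+1}(i)=1\mid\F_t)=\varphi_i\Big(\sum_{j\in I}W_{j\to i}\sum_{s=L^i_t+1}^{t}g_j(t-s)X_s(j)\Big).
\end{equation}
Empty sums are zero. The interaction neighborhood of $i$ is $V_i=\{j:W_{j\to i}\ne0\}$.

\subsection{Statistical inference}

We observe $X_1(F),\dots,X_n(F)$ for a set $F\subset I$ of $N\ge2$ neurons. Fix $i\in F$, with $V_i\neq\emptyset$ as in \cite{BGHOP}. Put $G=F\setminus\{i\}$, $w_k=W_{k\to i}\,g_k(0)$ and
\[
f_i(z)=\varphi_i\Big(\sum_{k\in G}w_kz_k\Big),\qquad z\in\{0,1\}^G.
\]
A \emph{trial} is a time $t\ge2$ with $X_{t-1}(i)=1$ and $X_t(i)=0$. If $V_i\subset F$, the probability that $i$ spikes just after a trial $t$ is $f_i(X_t(G))$. Let $t_1<t_2<\cdots$ be the trials, and let $T$ be the number of those with $t_s\le n-1$. For a candidate $j\in G$, write
\[
U_s=X_{t_s}(G\setminus\{j\}),\qquad A_s=X_{t_s}(j),\qquad Y_s=X_{t_s+1}(i).
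\]
\emph{Forecasts} of $A_s$ and $Y_s$ are numbers $a_s,y_s\in[0,1]$ computed from $U_s$ and $(U_r,A_r,Y_r)_{r<s}$. Our measure of sensitivity and our estimated neighborhood are
\begin{equation}\label{eq:est}
\begin{gathered}
\Delta_{(i,n)}(j)=\frac{\sum_{s\le T}(A_s-a_s)(Y_s-y_s)}{\sum_{s\le T}(A_s-a_s)^2},\\
\hat V^{(\eps)}_{(i,n)}=\{j\in G:|\Delta_{(i,n)}(j)|>\eps\},
\end{gathered}
\end{equation}
with $0/0=0$. It remains to specify the forecasts.

\subsection{Iterative forecasting procedure}

We first list possible responses of neuron $i$. For integers $d\ge0$, $r\ge1$ and $q\ge0$, let $\D_{d,r,q}$ be the set of functions
\[
f(z)=\frac1r\sum_{l=1}^r\mathbf 1\Big\{\sum_{k\in G}w'_kz_k\ge x_l\Big\},\qquad z\in\{0,1\}^G,
\]
with at most $d$ nonzero coefficients $w'_k$. If $q\ge1$, the $w'_k$ and $x_l$ are integers of modulus at most $2^q$. If $q=0$, they are arbitrary real numbers. Each $\D_{d,r,q}$ is a finite set of functions. Spreading the mass $2^{-(d+r+q+2)}$ uniformly over it, and summing over $(d,r,q)$, gives a probability $\Pi$ on the union $\D$ of these sets.

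For $f\in\D$, let $f(U_s,A)$ be its value when coordinate $j$ equals $A$ and the others equal $U_s$. For $x\in[0,1]$ put $f_s(x)=(1-x)f(U_s,0)+xf(U_s,1)$. Given forecasts $(a,y)$ and outcomes $(A,Y)\in\{0,1\}^2$, set $v=a(1-a)$ and $h=f_s(a)-y$, and define the scores
\[
\ell^0_s=\frac v2-(A-a)^2,\qquad
\ell^{f,\pm}_s=vh\Big(Y-f_s(A)+\frac h2\Big)\pm\frac{(A-a)h}{4}.
\]
The forecasts are chosen so that no score can accumulate. Below, $e$ runs over the indices $0$ and $(f,\pm)$.

\begin{algorithm}[H]
\caption{Forecasts for the pair $(j,i)$}\label{alg}
\begin{algorithmic}[1]
\State \textit{Initial values:} $\omega^0\gets1/2$, and $\omega^{f,\pm}\gets\Pi(f)/4$ for $f\in\D$.
\For{$s=1,\dots,T$}
\State Read $U_s$.
\State Let $(a_s,y_s)$ be the lexicographically smallest $(a,y)\in[0,1]^2$ such that $\sum_e\omega^e\exp(\ell^e_s)\le\sum_e\omega^e$ for all four values of $(A,Y)$.
\State Read $(A_s,Y_s)$ and multiply each $\omega^e$ by the realized value of $\exp(\ell^e_s)$.
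\EndFor
\end{algorithmic}
\end{algorithm}

Lemma \ref{lem:forecast} shows that step 4 is always possible. The procedure uses no parameter of the model, and $\eps$ is the only tuning parameter of the estimator.

\section{Results on large networks}\label{sec:results}

\subsection{The cost of counting local pasts}

The estimator of \cite{DGLO,BGHOP} only uses histories of $G$ that occur at least $n^{1/2+\xi}$ times. Given the past, each value of $X_t(G)$ has probability at most $(1-p)^{N-1}$. So with probability at least $1-n^2(1-p)^{N-1}$, no value occurs twice in the sample. Every connection is then inconclusive, and pruning cannot start. For fixed $p$, that procedure therefore needs a duration exponential in $N$.

\subsection{The optimal recording time}

Let $d_i=|V_i|$, and let $\Lambda_i$ be the ratio of the largest to the smallest slope of $\varphi_i$ on the range of potentials reached at trials. If $V_i\subset F$, the estimator \eqref{eq:est} returns $V_i$ with probability at least $1-\delta$ as soon as
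\begin{equation}\label{eq:time}
n\ge C\,\frac{\log(N/\delta)+\min\{d_i,\log\Lambda_i\}}{p^2m^2},
\end{equation}
where $C$ is absolute. For small $p$ and $m$, every estimator needs a duration of order $\log(N/\delta)/(p^2m^2)$, even if $d_i\le3$, $\Lambda_i=1$ and the whole network is recorded. Thus \eqref{eq:time} is optimal at every in-degree when $\Lambda_i$ is polynomial in $N/\delta$. It is optimal for every rate function when $d_i=O(\log(N/\delta))$. Under the growth conditions of Corollary \ref{cor:time}, the minimax probability of exact recovery jumps from $0$ to $1$ at
\[
n=\frac4{3\sqrt3}\,\frac{\log N}{p^2m^2}.
\]

\section{Discussion}\label{sec:disc}

The upper bounds use very little about the neurons other than $i$. It is enough that all neurons update independently given the past, with probabilities in $[p,1-p]$. The other neurons need not reset, and they may be driven by unrecorded cells or by a stimulus. No stationarity, mixing or weak coupling is needed.

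Unrecorded neurons acting directly on $i$ are tolerated if their total effect is below $m/10$ (Proposition \ref{prop:partial}). The error bounds then still tend to zero, whereas those of \cite[Theorem 2]{DGLO} contain a term that grows with $n$. Unlike the pairwise methods of \cite{DGNP,DGNPP}, ours does not cover strong hidden inputs.

Algorithm \ref{alg} sums over an infinite dictionary and is not meant to be run as it stands. Proposition \ref{prop:poly} gives forecasts of polynomial cost when $\varphi_i'$ is Lipschitz. They attain the optimal order of the recording time, but we do not claim the optimal constant for them. We also do not know whether the term $\min\{d_i,\log\Lambda_i\}$ can be removed from \eqref{eq:time}.

\appendix
\section{Theoretical results}\label{app}

\subsection{Consistency of the estimation}

We keep the assumption of \cite{BGHOP}, writing $p$ for its $p_*$.

\begin{assumption}\label{ass:1}
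There is $p\in(0,1/2)$ such that every $\varphi_k$ is a strictly increasing $C^1$ function with values in $[p,1-p]$.
\end{assumption}

As in \cite{BGHOP}, let
\[
K_i=\Big[\sum_{k:w_k<0}w_k,\ \sum_{k:w_k>0}w_k\Big],\qquad m_i=\inf_{K_i}\varphi_i'\cdot\min_{k\in V_i}|w_k|.
\]
Since $|K_i|\inf_{K_i}\varphi_i'\le1$, we have $d_im_i\le1$. For $j\in V_i$, let $m_{j\to i}$ be the minimum of $|\varphi_i(u+w_j)-\varphi_i(u)|$ over all sums $u=\sum_{k\in S}w_k$ with $S\subset V_i\setminus\{j\}$. Then $m_{j\to i}\ge m_i$, and $m_{j\to i}>0$ even if $\varphi_i'$ vanishes somewhere. Put $\Lambda_i=\sup_{K_i}\varphi_i'/\inf_{K_i}\varphi_i'\in[1,\infty]$ and, for $0<\eta\le1$,
\[
b_i=1+\min\{d_i,\log(d_i\Lambda_i)\},\qquad \kappa_i(\eta)=d_i\log N+(d_i+1/\eta)\,b_i,
\]
\[
p_n(\eta)=8\exp\{-c\,np^2\eta^2\}+\exp\{C\kappa_i(\eta)-np^2\eta/C\}.
\]

\begin{theo}\label{th:main}
Grant Assumption \ref{ass:1}, start from any admissible past, and suppose $V_i\subset F$. With $c=1/800$ and an absolute constant $C$, the estimator given by \eqref{eq:est} and Algorithm \ref{alg} has the following properties.

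\noindent 1. \textbf{(Overestimation).} If $j\in G\setminus V_i$ and $0<\eps\le1$, then
\[
\P\big(j\in\hat V^{(\eps)}_{(i,n)}\big)\le p_n(\eps).
\]
2. \textbf{(Underestimation).} If $j\in V_i$ and $0<\eps<m\le m_{j\to i}$, then
\[
\P\big(j\notin\hat V^{(\eps)}_{(i,n)}\big)\le\P\big(\operatorname{sign}(W_{j\to i})\,\Delta_{(i,n)}(j)\le\eps\big)\le p_n(m-\eps).
\]
3. \textbf{(Strong consistency).} If $\eps_n\to0$ and $n\eps_n^2/\log n\to\infty$, then $\hat V^{(\eps_n)}_{(i,n)}=V_i$ eventually almost surely.

\noindent 4. \textbf{(Sharp constant).} For every $0<c<c_*$ there are $p_0>0$ and $C$, depending only on $c$, such that items 1 and 2 hold with these $c$ and $C$ whenever $p,\eps,m\le p_0$.
\end{theo}

We prepare the proof with a decomposition and four lemmas. Fix $j\in G$. Sums without limits run over $s\le T$, and $C$ may change from line to line. Let $\G_s$ be the $\sigma$-field generated by the whole network up to time $t_s$, with $X_{t_s}(j)$ left out. The forecasts $a_s,y_s$ and the event $\{s\le T\}$ are $\G_s$-measurable. By conditional independence, $\P(A_s=1\mid\G_s)\in[p,1-p]$. For $x\in\{0,1\}$ let
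\[
P_s(x)=\varphi_i\Big(w_jx+\sum_{k\in I\setminus\{j\}}w_kX_{t_s}(k)\Big),
\]
and extend $P_s$ affinely to $[0,1]$. Put
\begin{gather*}
R_s=A_s-a_s,\qquad v_s=a_s(1-a_s),\qquad Q=\sum R_s^2,\\
\tau_s=P_s(1)-P_s(0),\qquad \xi_s=Y_s-P_s(A_s).
\end{gather*}
Given $\F_{t_s}$, the variable $\xi_s$ is a centered Bernoulli variable. If $j\notin V_i$ then $\tau_s=0$. Otherwise $\tau_s$ has the sign of $W_{j\to i}$, and $|\tau_s|\ge m_{j\to i}$. Since $P_s(A_s)=P_s(a_s)+R_s\tau_s$,
\begin{equation}\label{eq:dec}
Q\,\Delta_{(i,n)}(j)=\sum R_s^2\tau_s+\sum R_s\xi_s+B,\qquad B=\sum R_s\big(P_s(a_s)-y_s\big).
\end{equation}
Checking the two values of $A_s$ also gives
\begin{equation}\label{eq:id}
|R_s|=R_s^2+v_s,\qquad R_s(1-2a_s)=R_s^2-v_s.
\end{equation}
The first three lemmas control the bias $B$. The fixed point argument in the first is that of \cite{Lev,VTS,Vov}.

\begin{lemma}\label{lem:forecast}
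Algorithm \ref{alg} is well defined. For every sample and every $f\in\D$, with $h_s=f_s(a_s)-y_s$,
\begin{gather*}
\sum v_s\le2Q+2,\\
\frac14\Big|\sum R_sh_s\Big|+\sum v_sh_s\Big(Y_s-f_s(A_s)+\frac{h_s}2\Big)\le\log\frac4{\Pi(f)}.
\end{gather*}
\end{lemma}

\begin{proof}
Fix $(a,y)$ and let $\tau=f_s(1)-f_s(0)$. Since $Y-f_s(A)=(Y-y)-h-(A-a)\tau$, we have $2\ell^{f,\pm}_s=\ell'(A)+\ell''(Y)$, where
\[
\ell'(A)=(A-a)h\big(\pm\tfrac12-2v\tau\big)-\tfrac34vh^2,\qquad \ell''(Y)=2vh(Y-y)-\tfrac14vh^2.
\]
Suppose for a moment that $A$ and $Y$ are Bernoulli with parameters $a$ and $y$. Then $e^{\ell'}$ has mean at most $1$, because $|\pm\frac12-2v\tau|\le1$ and $e^x\le1+x+\frac34x^2$ on $[-1,1]$. The same holds for $e^{\ell''}$ by Hoeffding's lemma, and for $\exp(\ell^0_s)$ because $e^{-x}\le1-x/2$ on $[0,1]$.

Any function $k$ of the bit $A$ equals its mean plus $(A-a)(k(1)-k(0))$, and likewise for $Y$. Moreover $\exp(\ell^{f,\pm}_s)\le(e^{\ell'}+e^{\ell''})/2$. Summing over the indices, we get for all four outcomes
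\[
\sum_e\omega^e\exp(\ell^e_s)\le\sum_e\omega^e+(A-a)\,\alpha(a,y)+(Y-y)\,\beta(a,y).
\]
The functions $\alpha$ and $\beta$ are continuous, being uniformly convergent series of continuous functions. By Brouwer's theorem, the map sending $(a,y)$ to the projection of $(a+\alpha,y+\beta)$ on $[0,1]^2$ has a fixed point. There the last two terms are nonpositive for all $(A,Y)$. The set in step 4 is thus nonempty, and it is compact.

The total weight never exceeds $1$. Hence $\sum\ell^0_s\le\log2$ and $\sum\ell^{f,\pm}_s\le\log(4/\Pi(f))$, which gives both inequalities.
\end{proof}

\begin{lemma}\label{lem:dict}
For each integer $r\ge1$ there is $f\in\D$ with $\max|f-f_i|\le2/r$ and $\log(1/\Pi(f))\le C\kappa_i(1/r)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Write $d=d_i$ and $\Lambda=\Lambda_i$. We give one construction for each term of the minimum in $b_i$.

As $\varphi_i$ is increasing, $\lfloor rf_i\rfloor/r\in\D_{d,r,0}$. To count this set, first choose the support of $w'$, in at most $N^d$ ways. The ordering, with ties, of the sums $\sum_kw'_kz_k$ is then determined by the signs of at most $3^d$ linear forms in at most $d$ variables. An arrangement of $M$ hyperplanes in $\R^d$ has at most $\sum_{k\le d}2^k\binom Mk\le(2M+1)^d$ faces. Given the ordering, each threshold cuts it in at most $2^d+1$ ways. Thus $\log|\D_{d,r,0}|\le d\log N+Cd(d+r)$.

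If $\Lambda<\infty$, let $L=\sup_{K_i}\varphi_i'$, and let $w'_k$ be $Ldr\,w_k$ rounded towards zero to an integer. Then $\sum_{k\in G}|w'_k|\le\Lambda dr$. The number $u(z)=\sum_{k\in G}w'_kz_k/(Ldr)$ lies in $K_i$, within $1/(Lr)$ of $\sum_{k\in G}w_kz_k$. So $f=\lfloor r\varphi_i(u)\rfloor/r$ is within $2/r$ of $f_i$. It belongs to $\D_{d,r,q}$, where $2\Lambda dr\le2^q<4\Lambda dr$. Each parameter takes at most $9\Lambda dr$ values, and the order of the thresholds is irrelevant. Hence
\[
\log|\D_{d,r,q}|\le d\log N+d\log(9\Lambda dr)+r\log(10e\Lambda d).
\]
Since $d\log r\le d\log d+r$, this is at most $d\log N+C(d+r)(1+\log(d\Lambda))$.

In each case the additional cost $(d+r+q+2)\log2$ satisfies a bound of the same form.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $f\in\D$ and $\rho\le1/4$ be deterministic, with $|f_s(x)-P_s(x)|\le\rho$ for all $s$ and $x\in\{0,1\}$. There is a random variable $Z$ with $\E e^Z\le1$ such that
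\[
|B|\le5\rho Q+4\log(1/\Pi(f))+7+Z.
\]
\end{lemma}

\begin{proof}
Put $Z=-\sum v_s(4h_s\xi_s+h_s^2)$. Hoeffding's lemma gives
\[
\E[e^{-4v_sh_s\xi_s}\mid\F_{t_s}]\le e^{2v_s^2h_s^2}\le e^{v_sh_s^2},
\]
so $\E e^Z\le1$. Write $Y_s-f_s(A_s)=\xi_s+\rho_s$ with $|\rho_s|\le\rho$, and note that $h_s\rho_s+h_s^2/4\ge-\rho^2$. Lemma \ref{lem:forecast} then yields
\[
\Big|\sum R_sh_s\Big|\le4\log\frac4{\Pi(f)}+4\rho^2(2Q+2)+Z.
\]
By \eqref{eq:id} and Lemma \ref{lem:forecast}, $|B-\sum R_sh_s|\le\rho\sum|R_s|\le\rho(3Q+2)$. Add the two bounds and use $\rho\le1/4$.
\end{proof}

The last lemma controls the noise. Its constant comes from a trade-off. If $i$ responds to a trial with probability $x$, the response has variance $x(1-x)$, and the mean wait for the next trial is at most $1+(2-x)/p$. The product $x(1-x)(2-x)$ is largest at $x_*=1-1/\sqrt3$. With $l_*=1/(x_*(1-x_*))$, direct computation gives
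\begin{equation}\label{eq:saddle}
c_*=\frac{l_*}{2(2-x_*)},\qquad l_*-\frac{l_*^2}2x(1-x)-c_*(2-x)=\frac{l_*^2}2(x-x_*)^2.
\end{equation}

\begin{lemma}\label{lem:noise}
For any choice of forecasts:

\noindent (a) $\P(Q\le np^2/32)\le4e^{-np^2/32}$.

\noindent (b) Let $\sigma=\pm1$, $0<\eta\le1$, and let $m\ge0$ satisfy $m\le|\tau_s|$ for all $s$. Then
\[
\P\Big(\sigma\sum R_s\xi_s\ge\sum(\eta+|\tau_s|-m)R_s^2\Big)\le4e^{-c\,np^2\eta^2}
\]
with $c=1/200$. The same holds with any $0<c<c_*$ if $p,\eta,m$ are below a positive number depending only on $c$.
\end{lemma}

\begin{proof}
We have $\E[R_s^2\mid\G_s]\ge p(1-p)$ and $R_s^2\le1$. By convexity, for $\alpha\ge0$,
\begin{equation}\label{eq:R}
\E[e^{-\alpha R_s^2}\mid\G_s]\le\exp\{-(1-e^{-\alpha})p(1-p)\}.
\end{equation}
At each step $X_t(i)$ changes its value with conditional probability at least $p$. So, given $\F_{t_s+1}$, the variable $t_{s+1}-t_s-1$ is stochastically dominated by a sum of $2-Y_s$ independent geometric variables of mean $1/p$. Similarly, $t_1$ is dominated by a sum of two. For $0<\theta\le p/2$ put $\beta=-\log(1-\theta/p)\le2\theta/p$. The moment generating function of such a geometric variable at $\theta$ is at most $e^\beta\le2$.

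Suppose that $\zeta_s$ is $\F_{t_s+1}$-measurable and
\begin{equation}\label{eq:step}
\E\big[\exp\{\zeta_s+\theta+\beta(2-Y_s)\}\mid\G_s\big]\le1.
\end{equation}
Then $\exp\{\zeta_1+\dots+\zeta_s+\theta t_{s+1}\}$, $s\ge0$, is a supermartingale for $(\G_{s+1})$, with initial mean at most $4$. Stopping it at $T$ and using $t_{T+1}\ge n$, we obtain
\begin{equation}\label{eq:super}
\E\exp\Big\{\sum\zeta_s\Big\}\le4e^{-\theta n}.
\end{equation}

(a) Take $\zeta_s=-R_s^2$ and $\theta=p^2/16$. Then $\theta+2\beta\le9p/32\le(1-e^{-1})p(1-p)$, so \eqref{eq:R} gives \eqref{eq:step}. Apply Markov's inequality to \eqref{eq:super}.

(b) Take $\theta=cp^2\eta^2$, $\lambda=l\eta$ and
\[
\zeta_s=\lambda\big(\sigma R_s\xi_s-(\eta+|\tau_s|-m)R_s^2\big).
\]
By \eqref{eq:super} it is enough to check \eqref{eq:step}. Both choices of $(l,c)$ made below satisfy $\theta\le p/2$ and $\beta\le\lambda\le1/2$. Write $\beta=c'p\eta^2$, so that $c\le c'\le2c$, and let $x=P_s(0)$ and $\tau=|\tau_s|$.

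The conditional variance of $\xi_s$ is at most $x(1-x)+\tau$, and the third derivative of its cumulant generating function is bounded by $1$. Therefore
\[
\log\E[e^{u\xi_s}\mid\F_{t_s}]\le\tfrac12u^2\big(x(1-x)+\tau+|u|\big).
\]
We have $2-Y_s\le2-x+\tau-\xi_s$, so we use this with $u=\sigma\lambda R_s-\beta$. Here $|u|\le2\lambda$ and $u^2\le\lambda^2R_s^2+3\lambda\beta$. The left side of \eqref{eq:step} is thus at most
\[
\E[e^{-\alpha R_s^2}\mid\G_s]\,\exp\{\theta+\beta(2-x+\tau+4\lambda)\},
\]
where $\alpha=\lambda(\eta+\tau-m)-\frac12\lambda^2(x(1-x)+\tau+2\lambda)\le2\lambda$. For $0\le\alpha\le2\lambda$ we have $1-e^{-\alpha}\ge(1-\lambda)\alpha$. By \eqref{eq:R}, it therefore suffices that
\[
(1-\lambda)(1-p)\,p\,\alpha\ge\theta+\beta(2-x+\tau+4\lambda).
\]
Both sides are affine in $\tau\ge m$. Comparing their slopes, and their values at $\tau=m$, we are left with two conditions:
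\begin{gather*}
(1-\lambda)(1-\lambda/2)(1-p)\,l\ge c'\eta,\\
(1-\lambda)(1-p)\Big[l-\frac{l^2}2\big(x(1-x)+m+2\lambda\big)\Big]\ge cp+c'(2-x+m+4\lambda).
\end{gather*}
For $l=1/2$ and $c=1/200$, the left sides are at least $3/32$ and $7/128$. The right sides are at most $1/100$ and $21/400$, so both conditions hold.

Now take $l=l_*$ and $c<c_*$, and let $p,\eta,m\to0$. The first condition eventually holds. In the second, the difference of the two sides tends, uniformly in $x\in[0,1]$, to $l_*-\frac12l_*^2x(1-x)-c(2-x)$. By \eqref{eq:saddle} this is at least $c_*-c>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\gamma\in(0,1/4]$. Let $\eta=\eps$ in item 1 and $\eta=m-\eps$ in item 2. Since $V_i\subset F$, we have $P_s(x)=f_i(U_s,x)$ for $x\in\{0,1\}$. Lemma \ref{lem:dict} with $r=\lceil10/(\gamma\eta)\rceil$ and Lemma \ref{lem:bias} with $\rho=\gamma\eta/5$ give
\[
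|B|\le\gamma\eta Q+C_\gamma\kappa_i(\eta)+Z.
\]
By Lemma \ref{lem:noise}(a) and Markov's inequality,
\begin{equation}\label{eq:bad}
\P(|B|>2\gamma\eta Q)\le4e^{-np^2/32}+\exp\{C_\gamma\kappa_i(\eta)-\gamma\eta\,np^2/32\}.
\end{equation}
As $\kappa_i\ge1$, this is at most the second term of $p_n(\eta)$, with $C$ depending only on $\gamma$.

Suppose now that $|B|\le2\gamma\eta Q$, and use \eqref{eq:dec}. If $j\notin V_i$ and $|\Delta_{(i,n)}(j)|>\eps$, then $|\sum R_s\xi_s|\ge(1-2\gamma)\eta Q$. If $j\in V_i$, $\sigma=\operatorname{sign}(W_{j\to i})$ and $\sigma\Delta_{(i,n)}(j)\le\eps$, then
\[
-\sigma\sum R_s\xi_s\ge\sum\big((1-2\gamma)\eta+|\tau_s|-m\big)R_s^2.
\]
Apply Lemma \ref{lem:noise}(b) with $(1-2\gamma)\eta$ in place of $\eta$, taking $m=0$ and both signs in the first case. The choice $\gamma=1/4$ proves items 1 and 2. For item 4, use the lemma with some $c_1\in(c,c_*)$, and take $\gamma$ so small that $c_1(1-2\gamma)^2\ge c$.

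In item 3 the network is fixed, so $\kappa_i(\eps_n)=O(1/\eps_n)=o(n\eps_n)$. Hence $p_n(\eps_n)$ is summable. For $j\in V_i$, the sequence $p_n(m_{j\to i}-\eps_n)$ decays exponentially. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Results for partially observed neighborhoods}

The total effect on $i$ of the unrecorded neurons is measured by
\[
H_i=\sup_{K_i}\varphi_i'\cdot\sum_{k\notin F}|w_k|.
\]

\begin{proposition}\label{prop:partial}
Without the hypothesis $V_i\subset F$, items 1 and 2 of Theorem \ref{th:main} hold for $j\in G$ with the bounds $p_n(\eps-5H_i)$ and $p_n(m-\eps-5H_i)$, whenever these arguments are positive. In particular, if $10H_i<m\le m_i$, then $\hat V^{(m/2)}_{(i,n)}=V_i\cap F$ eventually almost surely.
\end{proposition}

\begin{proof}
Let $\eta$ be the argument of $p_n$. Now $|P_s(x)-f_i(U_s,x)|\le H_i$ for $x\in\{0,1\}$, so Lemma \ref{lem:bias} applies with $\rho=H_i+\gamma\eta/5\le1/5$. The right side of \eqref{eq:bad} then bounds $\P(|B|>(5H_i+2\gamma\eta)Q)$. The rest of the proof is unchanged.
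\end{proof}

\subsection{Optimality of the estimation}

Let $\mathcal M(N,p,m)$ be the class of networks on $I=F$, with $|F|=N$, that satisfy Assumption \ref{ass:1} and have $d_i\le3$, $\Lambda_i=1$ and $m_i\ge m$. They start from the past in which all neurons always spike.

\begin{theo}\label{th:lower}
For every $c>c_*$ and $\gamma\in(0,1/4]$ there are $p_0>0$ and $C$ with the following property. Let $0<p,m\le p_0$ and $N\ge4$, and let $\hat V$ be any estimator based on $X_1(F),\dots,X_n(F)$.

\noindent 1. \textbf{(Error exponents).} For each $j\in G$ and $\eps\in[0,m]$, some network in $\mathcal M(N,p,m)$ satisfies one of the following:
\begin{gather*}
j\notin V_i\quad\text{and}\quad\P(j\in\hat V)\ge C^{-1}e^{-c\,np^2\eps^2},\\
j\in V_i\quad\text{and}\quad\P(j\notin\hat V)\ge C^{-1}e^{-c\,np^2(m-\eps)^2}.
\end{gather*}
2. \textbf{(Exact recovery).} Some network in $\mathcal M(N,p,m)$ satisfies
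\[
\P(\hat V=V_i)\le\gamma+CN^{-1}e^{c\,np^2m^2}.
\]
\end{theo}

\begin{proof}
Take $p_0\le1/100$. Below, $o(1)$ is uniform as $p_0\to0$.

\emph{The networks.} Choose two \emph{drivers} in $G\setminus\{j\}$. The neurons of $G$ spike independently of each other and of the past, the drivers with probability $1-p$ and the others with probability $p$. Each driver acts on $i$ with weight $-w$, where $w=1/(2\sqrt3)$, and has leakage function identically $1$. Neuron $j$ acts on $i$ with weight $-u$, where $u\in[0,m]$, and has leakage function $(1,0,0,\dots)$. There are no other synapses, and
\[
\varphi_i(x)=\min\{1-p,\max\{p,1-p+x\}\}.
\]
Call the resulting law $\P_u$.

The laws $\P_0$ and $\P_m$ are limits of laws from $\mathcal M(N,p,m)$. Indeed, take $g_j(t)=\zeta^t$, and approximate the rate functions uniformly by functions satisfying Assumption \ref{ass:1}, the one for $i$ being $1-p-\zeta+x$ on $[-2w-m,0]$. For fixed $n$, the law of the sample converges as $\zeta\to0$. Up to doubling $C$, it is therefore enough to work with $\P_0$ and $\P_m$.

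We shall show that for $u,u'\in[0,m]$ and every event $E$ determined by the sample,
\begin{equation}\label{eq:change}
\P_u(E)\le\gamma+Ce^{c\,np^2(u-u')^2}\,\P_{u'}(E).
\end{equation}
This implies both items. For item 1, one of the events $\{j\in\hat V\}$ and $\{j\notin\hat V\}$ has $\P_\eps$-probability at least $1/2$. Apply \eqref{eq:change} to it with $u=\eps$, and with $u'=0$ or $u'=m$ respectively. For item 2, fix the drivers. The law $\P_0$ does not depend on which of the other $N-3$ neurons of $G$ is $j$. For one such $j$, the event that $\hat V$ consists of $j$ and the drivers has $\P_0$-probability at most $1/(N-3)$. Apply \eqref{eq:change} with $u=m$ and $u'=0$.

\emph{Cycles.} In this proof, time $1$ also counts as a trial if $X_1(i)=0$. The $s$-th cycle consists of $X_t(G)$ for $t_s\le t<t_{s+1}$ and of $X_t(i)$ for $t_s<t\le t_{s+1}$. The cycles are independent and identically distributed. They are independent of the initial segment, whose law does not depend on $u$.

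Let $J_k$ be the number of driver spikes in the $k$ steps starting at $t_s$. It is binomial with parameters $2k$ and $1-p$. If $i$ is silent during these steps, it spikes at the next one with probability
\begin{equation}\label{eq:hazard}
\max\{p,\ 1-p-wJ_k-uX_{t_s+k-1}(j)\}.
\end{equation}
This equals $p$ if $J_k\ge4$, lies in $[0.1,0.9]$ if $1\le J_k\le3$, and is $x_*+o(1)$ if $J_k=2$.

Each cycle contains a run of spikes of $i$ of mean length $1/p$. With probability at least $(1-p)^4(1-x_*)$ we have $J_2=4$ and $Y_s=0$, and then the run is preceded by a further wait of mean $1/p$. Together with the domination in the proof of Lemma \ref{lem:noise}, this shows that the duration $D$ of a cycle satisfies
\begin{equation}\label{eq:D}
\E_uD\ge(2-x_*-o(1))/p,\qquad \E_uD^2\le C/p^2.
\end{equation}

\emph{Information in a cycle.} The log-likelihood ratio of $\P_u$ to $\P_{u'}$ on a cycle is $\ell=\sum_{k\ge1}\ell_k$, where $\ell_k$ comes from the transition \eqref{eq:hazard}. The term $\ell_k$ vanishes unless $i$ is still silent, $J_k\le3$ and $X_{t_s+k-1}(j)=1$. The last event has probability $p$ and is independent of $J_k$.

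Consider two Bernoulli laws whose parameters lie in $[x,1-x]$ and differ by $|u-u'|$. Their relative entropy is at most $2(u-u')^2/x$, and their log-likelihood ratio has modulus at most $|u-u'|/x$. Use $x=0.1$ when $1\le J_k\le3$, and $x=p$ when $J_k=0$. This gives
\begin{align*}
\E_u\ell_k&\le p(u-u')^2\big[20\,\P(J_k\le3)+2p^{2k-1}\big],\\
\E_u\ell_k^2&\le p(u-u')^2\big[100\,\P(J_k\le3)+p^{2k-2}\big].
\end{align*}
For $k\ge2$ we have $\P(J_k\le3)\le(2k)^3p^{2k-3}$. For $k=1$, the cases $J_1\le1$ contribute at most $42p^2(u-u')^2$ to the mean. In the case $J_1=2$, the relative entropy is $(l_*/2+o(1))(u-u')^2$. Summing over $k$, with Minkowski's inequality for the second moment, we get
\begin{equation}\label{eq:info}
\E_u\ell\le(l_*/2+o(1))\,p(u-u')^2,\qquad \E_u\ell^2\le Cp(u-u')^2.
\end{equation}

\emph{Change of measure.} Let $\gamma'>0$ and $M=\lceil(1+\gamma')n/\E_uD\rceil+M_0$. By \eqref{eq:D} and Chebyshev's inequality, if $M_0=M_0(\gamma,\gamma')$ is large, the first $M$ cycles last at least $n$ steps with $\P_u$-probability at least $1-\gamma/2$. Put $S=Mp(u-u')^2$. By \eqref{eq:info} and Chebyshev's inequality, with probability at least $1-\gamma/2$ their total log-likelihood ratio is at most
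\[
(l_*/2+o(1))S+\sqrt{2CS/\gamma}\le(l_*/2+\gamma'+o(1))S+C_{\gamma,\gamma'}.
\]
Moreover,
\[
S\le\frac{1+\gamma'+o(1)}{2-x_*}\,np^2(u-u')^2+M_0+1.
\]
By \eqref{eq:saddle}, the log-likelihood ratio is then at most $c\,np^2(u-u')^2+C$, provided $\gamma'$ and $p_0$ are small. The intersection of $E$ with these two events is determined by the initial segment and the first $M$ cycles. Changing the measure on this intersection proves \eqref{eq:change}.
\end{proof}

\begin{corollary}\label{cor:time}
Consider networks that satisfy Assumption \ref{ass:1}, $V_i\subset F$ and $m_i\ge m>0$.

\noindent 1. Let $0<\delta\le1/2$. Under \eqref{eq:time}, $\P(\hat V^{(m/2)}_{(i,n)}\ne V_i)\le\delta$. Conversely, let $N\ge4$ and let $p$, $m$ and $\delta/N$ be below an absolute constant. Then every estimator with error at most $\delta$ on $\mathcal M(N,p,m)$ needs $n\ge\log(N/\delta)/(Cp^2m^2)$.

\noindent 2. Let $N\to\infty$ and $p,m\to0$. Restrict to networks with $d_i\le\bar d$ and $b_i\le\bar b$, where $3\le\bar d=o(1/m)$ and $3\le\bar b=o(\log N)$. Fix $\gamma\in(0,1)$ and put
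\[
n_*=\frac4{3\sqrt3}\,\frac{\log N}{p^2m^2}.
\]
If $n\ge(1+\gamma)n_*$, the error probability of $\hat V^{(\eps)}_{(i,n)}$, with $\eps=(1-\gamma/4)m$, tends to $0$ uniformly. If $n\le(1-\gamma)n_*$, the worst case error probability of every estimator tends to $1$.
\end{corollary}

\begin{proof}
1. The error probability is at most $Np_n(m/2)$. Since $d_i\le1/m$, we have $\kappa_i(m/2)\le(\log N+3b_i)/m$. Also $b_i\le1+\log N+\min\{d_i,\log\Lambda_i\}$. This proves the first claim. The two items of Theorem \ref{th:lower}, with $\eps=m/2$ and $\gamma=1/4$, give $c\,np^2m^2\ge\max\{\log(1/\delta),\log N\}-C$. The converse follows.

2. Choose $c<c_*$ with $c(1+\gamma)(1-\gamma/4)^2>c_*$, and use item 4 of Theorem \ref{th:main}. The error probability is at most $Np_n(\eps)+d_ip_n(\gamma m/4)$. For both arguments $\eta$ we have $\kappa_i(\eta)=o(m^{-1}\log N)$, while $np^2\eta$ is at least a constant times $m^{-1}\log N$. The second terms of $p_n$ are therefore $o(1/N)$. The first term of $p_n(\eps)$ is $o(1/N)$ by the choice of $c$. The first term of $p_n(\gamma m/4)$ decays at least as a negative power of $N$, and $\log d_i\le b_i=o(\log N)$. So the error probability tends to $0$.

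For the last claim, use item 2 of Theorem \ref{th:lower} with $c_*<c<c_*/(1-\gamma)$ and an arbitrarily small additive term.
\end{proof}

\subsection{A forecasting procedure of polynomial cost}

\begin{assumption}\label{ass:2}
The number $s_i=\inf_{K_i}\varphi_i'$ is positive, and $\varphi_i'$ is Lipschitz on $K_i$ with constant $\Gamma s_i^2$, where $\Gamma\ge1$.
\end{assumption}

\begin{proposition}\label{prop:poly}
Grant Assumptions \ref{ass:1} and \ref{ass:2}, and suppose $V_i\subset F$ and $m_i\ge m>0$. There are forecasts, using only the data, $m$ and $\Gamma$, for which the estimator \eqref{eq:est} satisfies, for every $\delta\in(0,1)$,
\[
\P\big(\hat V^{(m/2)}_{(i,n)}\ne V_i\big)\le\delta\qquad\text{whenever}\qquad n\ge C_\Gamma\frac{\log(N/\delta)}{p^2m^2}.
\]
For fixed $\Gamma$, they are computed with a number of elementary real operations polynomial in $n$, $N$ and $1/m$.
\end{proposition}

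The proof uses the multiplicative update of \cite{CMS}. It also uses the observation that calibrated forecasts whose errors are uncorrelated with the inputs can learn an unknown monotone link \cite{GGKS}. Related online guarantees appear in \cite{OKK,NR}.

\begin{proof}
Constants now depend on $\Gamma$ only. The parameter $\lambda\in(0,1/2]$ is chosen at the end.

\emph{Linearization.} Rescale the potential so that $s_i=1$; then $\sum_k|w_k|\le1$. Let $\varphi$ equal $\varphi_i$ on $K_i$ and follow its tangent lines outside. Then $1\le\varphi'\le1+\Gamma$, and $\psi=\varphi^{-1}$ is $1$-Lipschitz and bounded by $1$ on $[0,1]$. For $z\in\{0,1\}^G$ and $x\in[0,1]$, put
\[
u=\sum_kw_kz_k-\psi(x),\qquad r=f_i(z)-x,\qquad \tilde r=\varphi'(\psi(x))\,u.
\]
By the mean value theorem,
\begin{equation}\label{eq:lin}
u^2\le ru,\qquad |r-\tilde r|\le\Gamma u^2.
\end{equation}
With the convention $z_i=1$, call \emph{features} the functions
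\[
\chi(z,x)=z_kz_{k'}\cos(\pi lx),\qquad k,k'\in F,\quad 0\le l\le\lambda^{-2}.
\]
Each of $u$, $u^2$ and $\tilde r$ has the form $\sum_{k,k'}z_kz_{k'}\,\phi_{kk'}(x)$, where the supremum norms and Lipschitz constants of the $\phi_{kk'}$ sum to at most $C$. The cosine coefficients $c_l$ of a $1$-Lipschitz function satisfy $\sum_l l^2c_l^2\le1$. By the Cauchy--Schwarz inequality, each of the three functions is therefore within $C\lambda$ of a combination $\sum_\chi c_\chi\chi$ with $\sum_\chi|c_\chi|\log(l+2)\le C$.

\emph{A forecasting rule.} Suppose bits $O_s$ are to be forecast against finitely many continuous tests $\zeta^e_s:[0,1]\to[-1,1]$. The tests come in opposite pairs of equal initial weight, and the initial weights $\omega^e_0$ sum to $1$. Given the current weights $\omega^e$, choose $x_s$ such that
\[
(O-x_s)\sum_e\omega^e\zeta^e_s(x_s)\le\frac1n\sum_e\omega^e\qquad\text{for }O=0,1.
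\]
Either an endpoint of $[0,1]$ works, or the sum on the left changes sign and bisection finds such a point. Then multiply $\omega^e$ by $1+\lambda\vartheta_s(O_s-x_s)\zeta^e_s(x_s)$. The factor $\vartheta_s\in[0,1]$ need not be known when $x_s$ is chosen. The total weight stays below $3$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence, for every $e$,
\begin{equation}\label{eq:prod}
\Big|\sum\vartheta_s(O_s-x_s)\zeta^e_s(x_s)\Big|\le\lambda\sum\vartheta_s^2(O_s-x_s)^2+\lambda^{-1}\log(3/\omega^e_0).
\end{equation}

We run two copies of this rule, with initial weights proportional to $(l+1)^{-2}$. The first forecasts $Y_s$. For each $A\in\{0,1\}$ it computes a forecast $\mu_s(A)$ from the tests $\pm\chi((U_s,A),\cdot)$. It is later updated with $A=A_s$ and $\vartheta_s=v_s$.

For any function $k(z,x)$, write $k_s(A)=k((U_s,A),\mu_s(A))$, and extend $k_s$ affinely to $[0,1]$. The second copy produces the forecast $a_s$ of $A_s$, with $\vartheta_s=1$. Its tests are $a\mapsto\pm a^\nu\chi_s(A)$, for $\nu\in\{0,1,2\}$ and $A\in\{0,1\}$. Finally, set $y_s=(1-a_s)\mu_s(0)+a_s\mu_s(1)$.

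There are $O(N^2\lambda^{-2})$ tests, each $O(\lambda^{-2})$-Lipschitz, so every bisection takes $O(\log(n/\lambda))$ steps. The cost is polynomial.

\emph{The bias.} Put $\mathcal E=\lambda Q+\lambda^{-1}\log N$. By \eqref{eq:id}, and by \eqref{eq:prod} for the feature $\chi=1$, we have $\sum v_s\le Q+C\mathcal E$. So $\lambda\sum v_s$ and $\lambda\sum|R_s|$ are at most $C\mathcal E$. Expanding in features and using \eqref{eq:prod}, we obtain
\begin{equation}\label{eq:bal}
\Big|\sum R_sa_s^\nu k_s(A)\Big|\le C\mathcal E,\qquad\Big|\sum v_s\big(Y_s-\mu_s(A_s)\big)u_s(A_s)\Big|\le C\mathcal E,
\end{equation}
for $k\in\{u^2,\tilde r\}$ and all fixed $\nu$ and $A$.

The bias in \eqref{eq:dec} is now $B=\sum R_sr_s(a_s)$. Let $k=u^2$. By \eqref{eq:lin} and \eqref{eq:bal}, $|B|\le C\mathcal E+\Gamma\sum|R_s|k_s(a_s)$. From \eqref{eq:id},
\[
|R_s|k_s(a_s)=2v_sk_s(A_s)+R_s\big[(1-2a_s)k_s(a_s)-2v_s(k_s(1)-k_s(0))\big].
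\]
The bracket is a fixed linear combination of the terms $a_s^\nu k_s(A)$. Hence
\[
|B|\le C\mathcal E+2\Gamma\sum v_su_s(A_s)^2.
\]
Next, $Y_s-\mu_s(A_s)=\xi_s+r_s(A_s)$. By \eqref{eq:lin} and \eqref{eq:bal},
\[
\sum v_su_s(A_s)^2\le C\mathcal E-\sum v_s\xi_su_s(A_s).
\]
Equivalently, $\sum v_su_s(A_s)^2\le2C\mathcal E+Z'$, where $Z'=-\sum v_s\big(2\xi_su_s(A_s)+u_s(A_s)^2\big)$. Hoeffding's lemma gives $\E e^{Z'}\le1$. Altogether, for some $C_1\ge1$,
\[
|B|\le C_1(\lambda Q+\lambda^{-1}\log N)+2\Gamma Z'.
\]

Take $\lambda=m/(8C_1)$. By Lemma \ref{lem:noise}(a),
\[
\P(|B|>mQ/4)\le4e^{-np^2/32}+\exp\{Cm^{-1}\log N-np^2m/C\}.
\]
Use this in place of \eqref{eq:bad} in the proof of Theorem \ref{th:main}, with $\eta=m/2$ and $\gamma=1/4$. A union bound over $j\in G$ gives the result.
\end{proof}

\end{document}
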